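\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Ch}{\widehat{\mathbb C}}
\newcommand{\mob}{\mathfrak m}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\inte}{\operatorname{int}}

\title{The critical order of necessary conditions\\
for Caputo functionals on a subinterval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider scalar variational problems in which left and right Caputo derivatives, of orders in $(0,1)$, are computed on $[a,b]$, while the Lagrangian is integrated over $[A,B]$, with $a<A<B<b$. For a Lagrangian of class $C^n$, we prove that every local minimizer satisfies a pointwise condition of order $n$ along polynomial arcs, provided that $n<N=\pi/\arcsin\kappa$. Here $\kappa\in(0,1)$ is an explicit function of the cross-ratio of $a,A,B,b$. The case $n=1$ already implies the Euler--Lagrange system of Almeida and Torres. A sufficient condition without convexity shows that the bound is sharp: for each integer $n>N$, the condition of order $n$ fails at a strong local minimizer for an autonomous polynomial Lagrangian. The case $n=N$ is left open.
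\end{abstract}

\begin{center}
{\bf Mathematics Subject Classification 2020:} 49K05, 26A33, 31A15.
\end{center}

\section{Introduction}

A fractional derivative remembers the values of a function on a whole interval. A fractional variational problem therefore has two intervals, one for the memory and one for the action, and they need not agree. Problems of this kind were studied by Atanackovi\'c, Konjik and Pilipovi\'c \cite{AKP} for the left Riemann--Liouville derivative. Almeida and Torres \cite{AT} considered
\begin{equation}\label{J}
J^*(y)=\int_A^B L\big(x,y(x),{_a^CD_x^\alpha}y(x),{_x^CD_b^\beta}y(x)\big)\,dx
\end{equation}
and showed that its local minimizers solve a system of three Euler--Lagrange equations. Conditions of Legendre and Weierstrass type have since been obtained for a one-sided derivative when the two intervals coincide (see \cite{BF,LT,Y1,Y2}). We know of no earlier conditions of higher order for (\ref{J}).

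When $a<A<B<b$, the values of $y$ outside $[A,B]$ act as free controls on the two derivatives. Such controls are very effective. Following work of Dipierro, Savin and Valdinoci \cite{DSV} on the fractional Laplacian, Bucur \cite{Bucur} proved that functions with zero Caputo derivative are locally dense among smooth functions (see also \cite{CDV}). One might then expect a local minimizer of (\ref{J}) to be a local minimizer of $L(x,\cdot)$ at each $x$. However, local minimality only allows small controls, and accurate approximation needs large ones. For the fractional Laplacian, R\"uland and Salo \cite{RS} bound the cost of accuracy $\epsilon$ by $C\exp(C\epsilon^{-\mu})$. A bound of this type is too weak to give conditions of order three or more.

We find how far pointwise minimality persists. Define $\kappa\in(0,1)$ and $N\in(2,\infty)$ by
\begin{equation}\label{N}
\left(\frac{1-\kappa}{1+\kappa}\right)^2=\frac{(A-a)(b-B)}{(B-a)(b-A)},
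\qquad N=\frac{\pi}{\arcsin\kappa}.
\end{equation}
For concentric intervals, $\kappa=(B-A)/(b-a)$. We prove that, for $L\in C^n$, the pointwise condition of order $n$ along polynomial arcs is necessary when $n<N$ (Theorem~\ref{main}). It is not necessary when $n>N$ (Example~\ref{sharp}). Thus the critical order does not depend on $\alpha,\beta\in(0,1)$. The orders one and two require only a density property, in the spirit of \cite{Bucur,GSU}. Our contribution lies in the higher orders and in the exact value of $N$.

The passage by duality from unique continuation to approximation is borrowed from \cite{GSU,RS}. Analytic continuation was used to quantify unique continuation for nonlocal operators by Garc\'ia-Ferrero and R\"uland \cite{GR}. Here the left and the right problems must be solved together, and $N$ arises from a saddle point of a harmonic measure.

Section~\ref{sec2} fixes the notation and collects the tools. In Section~\ref{sec3} we prove the necessary conditions, construct the variations on which they rest, and end with the sufficient condition that shows sharpness.

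\section{Preliminaries}\label{sec2}

\subsection{Fractional operators}

Throughout, $0<\alpha,\beta<1$ and $a<A<B<b$. We put $I=[A,B]$, $G_1=(a,A)$ and $G_2=(B,b)$. Let $\mathcal E$ be the space of functions $y:[a,b]\to\R$ such that
$$
y(x)=y(a)+\frac1{\Gamma(\alpha)}\int_a^x(x-t)^{\alpha-1}u(t)\,dt
=y(b)+\frac1{\Gamma(\beta)}\int_x^b(t-x)^{\beta-1}v(t)\,dt
$$
for some $u,v\in C[a,b]$. These $u$ and $v$ are the left and right Caputo derivatives of $y$, and we denote them by $D_1y$ and $D_2y$. For $y\in C^1[a,b]$ one has \cite{KST}
$$
D_1y(x)=\frac1{\Gamma(1-\alpha)}\int_a^x\frac{y'(t)\,dt}{(x-t)^{\alpha}},\qquad
D_2y(x)=\frac{-1}{\Gamma(1-\beta)}\int_x^b\frac{y'(t)\,dt}{(t-x)^{\beta}}.
$$
If $\varphi\in C_c^\infty(G_1)$ and $x\in I$, then
\begin{equation}\label{gap}
D_1\varphi(x)=\frac1{\Gamma(-\alpha)}\int(x-t)^{-1-\alpha}\varphi(t)\,dt,\qquad D_2\varphi(x)=0,
\end{equation}
and symmetrically for $G_2$. We write $\{y\}=(y,D_1y,D_2y)$. The symbols $\nabla L$ and $\nabla^2L$ refer to the last three variables of $L$.

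\subsection{The Euler--Lagrange system}

\begin{definition}
A function $y\in\mathcal E$ is a \emph{local minimizer} of $J^*$ if, for some integer $r\ge1$ and some $\delta>0$, we have $J^*(y+\eta)\ge J^*(y)$ for all $\eta\in C_c^\infty(a,b)$ with $\|\eta\|_{C^r}<\delta$. It is a \emph{strong local minimizer} if this inequality holds for all $\eta\in\mathcal E$ with $\eta(a)=\eta(b)=0$ and $\|\eta\|_\infty:=\max_{[a,b]}|\eta|<\delta$.
\end{definition}

Local minimality with fixed endpoints, in any of the usual norms, lies between these two notions. We prove necessary conditions for the first notion and sufficient conditions for the second, so the choice of norm does not matter. The result to be improved is the following.

\begin{theorem}[{\cite[Theorem 3.1]{AT}}]\label{old}
Let $L\in C^1$. Along a local minimizer of $J^*$ with prescribed values at $a$ and $b$,
$$
\begin{cases}
\partial_2L+{_xD_B^\alpha}\partial_3L+{_AD_x^\beta}\partial_4L=0&\text{on }[A,B],\\
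{_xD_B^\alpha}\partial_3L-{_xD_A^\alpha}\partial_3L=0&\text{on }[a,A],\\
{_AD_x^\beta}\partial_4L-{_BD_x^\beta}\partial_4L=0&\text{on }[B,b],
\end{cases}
$$
where the derivatives are those of Riemann--Liouville.
\end{theorem}

All three left-hand sides depend linearly on the restriction of $\nabla L(x,\{y\}(x))$ to $I$, since the other contributions cancel in the two differences.

\subsection{A harmonic measure}\label{geom}

Let $\Ch$ be the Riemann sphere, $\C_\pm$ the upper and lower half-planes, and $K=(\R\cup\{\infty\})\setminus(a,b)$. By (\ref{N}), a M\"obius map $\mob$ preserving $\C_+$ takes $a,A,B,b$ to $-1,-\kappa,\kappa,1$. On $\Ch\setminus[a,b]$ put
$$
g=\frac2\pi\arctan\left(\frac{\kappa\sqrt{1-\mob^{-2}}}{\sqrt{1-\kappa^2}}\right),\qquad
\omega=\operatorname{Re}g,\qquad s=\frac2\pi\arcsin\kappa=\frac2N,
$$
with principal branches. Extend $\omega$ by $1$ on $(A,B)$ and by $0$ on $[a,A]\cup[B,b]$. Then $\omega$ is harmonic off $[a,b]$, symmetric in $\R$, and continuous except at $A$ and $B$.

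Let $H_1=\{\operatorname{Re}\mob<0\}$ and $H_2=\{\operatorname{Re}\mob>0\}$. Their common boundary $\gamma$ is a circle of $\Ch$ through $x_c=\mob^{-1}(0)\in(A,B)$ and $x_*=\mob^{-1}(\infty)\in K$.

The square root maps $\C_+$ onto the right half-plane cut along $(0,1]$. Hence $g$ maps $\C_+$ conformally onto the strip $0<\operatorname{Re}w<1$ cut along $(0,s]$. The arc $K$ corresponds to the cut, $x_*$ to its tip, $\gamma\cap\C_+$ to $(s,1)$, and the sets $H_i\cap\C_+$ to the two half-strips. This gives the following facts.
\begin{itemize}
\item[(G1)] We have $\omega\ge s$ on $\gamma$, and $\omega-s=O(|\mob|^{-2})$ near $x_*$.
\item[(G2)] The complement of $\Omega=\{\omega>s\}$ is the union $X$ of two closed Jordan domains $X_i\subset H_i\cup\{x_*\}$ that meet at $x_*$, with $[a,A]\subset X_1$ and $[B,b]\subset X_2$. The sets $\inte X_i\setminus[a,b]$ are connected, and $K\setminus\{x_*\}\subset\inte X_1\cup\inte X_2$.
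\item[(G3)] For $s<\sigma<1$, the set $E_\sigma=\{\omega\ge\sigma\}\cup\{A,B\}$ is a closed Jordan domain in $\C$. It is symmetric in $\R$ and bounded by two analytic arcs from $A$ to $B$.
\end{itemize}

\subsection{Review on subharmonic functions}

We allow subharmonic functions to be identically $-\infty$. Besides the two-constants theorem, we use three facts from \cite[Chapter 3]{Ransford}.
\begin{itemize}
\item[(S1)] Let $V$ be subharmonic and bounded above in a domain whose boundary contains an arc. If $\limsup V\le0$ at all but finitely many boundary points, then $V<0$ or $V\equiv0$.
\item[(S2)] If $V$ is subharmonic near $z_0$, and $z_0$ is a limit point of a connected set $Y$, then $V(z_0)$ is the upper limit of $V(z)$ as $z\to z_0$ in $Y\setminus\{z_0\}$.
\item[(S3)] Let $V_k$ be subharmonic and locally uniformly bounded above. The upper semicontinuous regularization $V=(\limsup V_k)^*$ is subharmonic, and $\limsup_k\max_YV_k\le\max_YV$ for every compact $Y$.
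\end{itemize}

Fix a sequence $\Lambda_k\to\infty$. Let $f=(f_k)$ be locally uniformly bounded, with $\log|f_k|$ subharmonic. We call
$$\big(\limsup_k\Lambda_k^{-1}\log|f_k|\big)^*$$
the \emph{profile} of $f$. It is subharmonic and nonpositive, and the profile of a sum is at most the maximum of the profiles. We say that $f$ is \emph{$\ell$-small} on a set if its profile is less than $\ell$ there. By (S3), this means that near each compact subset we have $f_k=O(e^{\ell'\Lambda_k})$ for some $\ell'<\ell$. The index $k$ will usually be omitted.

\begin{lemma}\label{interval}
Let $f$ be a locally uniformly bounded sequence of holomorphic functions near an open interval $G$. If $|\int f\varphi|\le Ce^{-\Lambda}\|\varphi\|_{C^r}$ for all $\varphi\in C_c^\infty(G)$, then the profile of $f$ is at most $-1$ on $G$.
\end{lemma}

\begin{proof}
Fix a small $\epsilon>0$ and an integer $j\ge1/\epsilon$. Convolve $f$ with a mollifier of width $\delta=e^{-\epsilon\Lambda}$ whose moments of orders $1,\dots,j$ vanish. By Taylor's formula and Cauchy's estimates, on compact subintervals of $G$,
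$$|f|\le C\delta^j+C\delta^{-r-1}e^{-\Lambda}\le Ce^{-(1-(r+1)\epsilon)\Lambda}.$$
By the two-constants theorem in half-discs on both sides of $G$, the profile on $G$ is at most $-1+(r+1)\epsilon$. Let $\epsilon\to0$.
\end{proof}

\begin{lemma}\label{hopf}
Let $V$ be subharmonic near $0$, with $V(z)\le C|z|^2$. If $V<0$ in an open half-disc centred at $0$, then $V(0)<0$.
\end{lemma}

\begin{proof}
Hopf's barrier, in a disc tangent to the diameter at $0$, gives $V(z)\le-c|z|$ in a small sector, with $c>0$. Hence the mean of $V$ over a small circle centred at $0$ is negative.
\end{proof}

\section{Main results}\label{sec3}

We first strengthen Theorem~\ref{old}. Variations of the form $y+\epsilon\eta$ are not enough for this. We need variations that follow a given curve in the variables of $L$, up to an error that is a high power of the parameter.

\subsection{Necessary conditions of higher order}

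\begin{definition}
Let $m\ge1$. A \emph{polynomial arc of order $m$} is a triple $\xi=(\xi_0,\xi_1,\xi_2)$ of real polynomials in $(x,t)$, all divisible by $t^m$.
\end{definition}

The next proposition is proved in Section~\ref{construction}.

\begin{proposition}\label{variations}
Let $\xi$ be a polynomial arc of order $m$, let $0<q<mN/2$, and let $r\ge1$. There are $\eta_t\in C_c^\infty(a,b)$ and $\theta_t\in C(I)$ such that, as $t\to0^+$, we have $\|\eta_t\|_{C^r}\to0$, $\max_I|\theta_t|\to0$, and
$$
\{\eta_t\}(x)=\xi\big(x,t(1+\theta_t(x))\big)+o(t^q)\quad\text{uniformly on }I.
$$
\end{proposition}

\begin{theorem}\label{main}
Let $a<A<B<b$, let $N$ be given by (\ref{N}), and let $m,n$ be positive integers with $n<mN$. Let $L\in C^n(I\times\R^3)$, and let $y$ be a local minimizer of $J^*$. If $\xi$ is a polynomial arc of order $m$ and
\begin{equation}\label{expansion}
L\big(x,\{y\}(x)+\xi(x,t)\big)=L\big(x,\{y\}(x)\big)+\lambda(x)t^n+o(t^n)
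\end{equation}
uniformly on $I$ as $t\to0^+$, then $\lambda(x)\ge0$ for all $x\in I$.
\end{theorem}

We call this conclusion, for $m=1$, the \emph{condition of order $n$}.

\begin{proof}
We use induction on $n$. The function $\lambda$ is a Taylor coefficient, so it is continuous. Suppose that it is negative somewhere. There is a polynomial $w$, positive on $I$, with $\int_I\lambda w^n<0$. Replacing $\xi(x,t)$ by $\xi(x,tw(x))$, we may assume that $\int_I\lambda<0$.

If $n=1$, apply Proposition~\ref{variations} with $q=1$, which is allowed since $N>2$. As $L$ is locally Lipschitz,
$$J^*(y+\eta_t)=J^*(y)+t\int_I\lambda+o(t),$$
contradicting minimality. Taking $\xi=tz$ with $z\in\R^3$, we deduce that $\nabla L(x,\{y\}(x))=0$ on $I$.

Let $n\ge2$. We claim that
\begin{equation}\label{gradient}
\nabla L\big(x,\{y\}(x)+\xi(x,t)\big)=O(t^{n/2}).
\end{equation}
The left side is $O(t^m)$ and has $n-1\ge\lceil n/2\rceil$ continuous derivatives in $t$. So, if (\ref{gradient}) fails, it equals $t^jp(x)+o(t^j)$, where $m\le j<n/2$ and $z=p(x_0)\ne0$ for some $x_0\in I$. The arc $\xi-\epsilon t^jz$ has order $m$. By Taylor's formula it satisfies (\ref{expansion}) with exponent $2j<n$ and coefficient
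$$-\epsilon\,p(x)\cdot z+\tfrac12\epsilon^2\,z\cdot\nabla^2L(x,\{y\}(x))z.$$
For small $\epsilon>0$ this is negative at $x_0$, contrary to the induction hypothesis. This proves (\ref{gradient}).

Now apply Proposition~\ref{variations} with $q=n/2$. By (\ref{gradient}), the error $o(t^{n/2})$ changes $L$ by $o(t^n)$. Hence
$$J^*(y+\eta_t)=J^*(y)+t^n\int_I\lambda(1+\theta_t)^n\,dx+o(t^n)<J^*(y)$$
for small $t>0$, a contradiction.
\end{proof}

Since $N>2$, the orders one and two are always available.

\begin{corollary}\label{low}
Let $y$ be a local minimizer of $J^*$. If $L\in C^1$, then $\partial_2L=\partial_3L=\partial_4L=0$ along $y$ on $I$, which implies the system of Theorem~\ref{old}. If $L\in C^2$, then $\nabla^2L(x,\{y\}(x))$ is also positive semidefinite for all $x\in I$.
\end{corollary}

\begin{proof}
Take $\xi=tz$ with $z\in\R^3$, first for $n=1$ and then for $n=2$.
\end{proof}

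\subsection{An estimate for the adjoint problem}\label{adjoint}

Fix $r\ge1$ and points $A'\in G_1$, $B'\in G_2$. \emph{In this subsection and the next, the objects of Section~\ref{geom} are those of the quadruple $(a,A',B',b)$}, and we write $s'$ for its value of $s$. The intervals $I,G_1,G_2$ keep their meaning.

Fix a real $\chi\in C_c^\infty(A',B')$, equal to $1$ near $I$, whose support $\Sigma$ is an interval. For $i=1,2$, fix real polynomials $e_i,f_i$, not both zero, and put
$$T_i\tau=\big(e_i\tau-D_i(\chi f_i\tau)\big)\big|_I.$$

Let $\mu_1,\mu_2$ be sequences of real measures on $I$ with total variation at most $1$. With $\tau_z(x)=1/(x-z)$, define
$$
P_i(z)=\langle\mu_i,\tau_z\rangle,\qquad
Q_i(z)=\langle\mu_i,D_i(\chi\tau_z)\rangle,\qquad
\Psi_i(z)=\langle\mu_i,T_i\tau_z\rangle.
$$
The first is holomorphic on $\Ch\setminus I$, and the other two on $\Ch\setminus\Sigma$. Define also
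$$
\Phi_1(z)=\int\frac{d\mu_1(x)}{(x-z)^{1+\alpha}},\qquad
\Phi_2(z)=\int\frac{d\mu_2(x)}{(z-x)^{1+\beta}}.
$$
Continuation around $I$ multiplies $\Phi_i$ by a constant of modulus one. Thus $\log|\Phi_i|$ is single-valued and subharmonic on $\Ch\setminus I$. All these sequences are locally uniformly bounded and vanish at $\infty$. Let $U_i$ be the profile of $\Phi_i$.

\begin{lemma}\label{transfer}
Suppose that $U_i<\ell$ on $K\cup G_i$, and let $S_i$ be the component of $\{U_i<\ell\}$ that contains this set. Then:
\begin{itemize}
\item[(a)] $P_i$, $Q_i$ and $\Psi_i$ are $\ell$-small on $S_i\setminus\Sigma$;
\item[(b)] $\Psi_i$ is not $\ell$-small at any point of $\partial S_i\setminus\Sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
By symmetry we take $i=1$ and drop this index. Below, $\ell'$ is a number less than $\ell$ that may be increased finitely many times.

\emph{Comparison of $P$ and $\Phi$.} Let $\Pi$ be a polygonal path in $\C\setminus I$ that comes from $-\infty$ along the real axis and ends at $z$. Then
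\begin{align}
|P(z)|&\le\int_\Pi|z-\zeta|^{\alpha-1}|\Phi(\zeta)|\,|d\zeta|,\label{abel1}\\
|\Phi(z)|&\le\int_\Pi|z-\zeta|^{-\alpha}|P'(\zeta)|\,|d\zeta|.\label{abel2}
\end{align}
To see this, erase loops so that $\Pi$ is simple. Differentiating $((z-\zeta)/(x-\zeta))^\alpha$ in $\zeta$ along $\Pi$ gives
$$\frac1{x-z}=\alpha\int_\Pi(z-\zeta)^{\alpha-1}(x-\zeta)^{-1-\alpha}\,d\zeta,$$
and (\ref{abel1}) follows on integrating against $\mu$. Next apply Cauchy's formula to a branch of $x\mapsto(x-z)^{-\alpha}$ on $\C\setminus\Pi$. Its jump at $\zeta\in\Pi$ has modulus $2\sin(\pi\alpha)|\zeta-z|^{-\alpha}$. Differentiating in $x$ and integrating against $\mu$ gives (\ref{abel2}), with the additional factor $\sin(\pi\alpha)/(\pi\alpha)\le1$ on the right.

The function $\zeta^{1+\alpha}\Phi(\zeta)$ is holomorphic at $\infty\in S$. By the maximum principle and Cauchy's estimates, $\Phi$ and $\Phi'$ are $O(e^{\ell'\Lambda}|\zeta|^{-1-\alpha})$ near $\infty$. Use (\ref{abel1}) on a fixed path in $S$ followed by a short segment. It shows that $P$ is $\ell$-small at every finite point of $S$, and hence also at $\infty$ by the maximum principle.

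\emph{Comparison of $Q$ and $\Phi$.} For $z\in\C_\pm$, Euler's beta integral gives
$$
\frac1{\Gamma(1-\alpha)}\int_{-\infty}^x\frac{\tau_z'(t)\,dt}{(x-t)^\alpha}
=\Gamma(1+\alpha)e^{\mp\mathrm i\pi\alpha}(x-z)^{-1-\alpha}.
$$
Write $\chi\tau_z=\tau_z-(1-\chi)\tau_z$, and integrate by parts in the last term as in (\ref{gap}). We get
$$
Q(z)=\Gamma(1+\alpha)e^{\mp\mathrm i\pi\alpha}\Phi(z)
-\frac1{\Gamma(-\alpha)}\int_{-\infty}^A\frac{(1-\chi(t))\Phi(t)}{t-z}\,dt.
$$
The density $(1-\chi)\Phi$ vanishes near $A$. Since $(-\infty,A)\subset S$, the density and its derivative are $O(e^{\ell'\Lambda}(1+|t|)^{-1-\alpha})$. Its Cauchy integral is therefore $O(e^{\ell'\Lambda})$ uniformly off $\R$. By continuity,
\begin{equation}\label{QPhi}
|Q|=\Gamma(1+\alpha)|\Phi|+O(e^{\ell'\Lambda})\quad\text{on }\Ch\setminus\Sigma.
\end{equation}

\emph{Proof of (a).} Only $\Psi$ remains. The quotients $(e(x)-e(z))/(x-z)$ and $(f(x)-f(z))/(x-z)$ are polynomials. Hence $\Psi-eP+fQ$ is a polynomial of bounded degree. Its coefficients are fixed linear combinations of the numbers $\langle\mu,x^j\rangle$ and $\langle\mu,D_1(\chi x^j)\rangle$. Up to sign, these are Laurent coefficients of $P$ and $Q$ at $\infty$, so they are $O(e^{\ell'\Lambda})$. Thus
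\begin{equation}\label{PsiPQ}
\Psi=eP-fQ+O(e^{\ell'\Lambda})\quad\text{on bounded subsets of }\C\setminus\Sigma.
\end{equation}
With the maximum principle at $\infty$, this proves (a).

\emph{Proof of (b).} Suppose that $\Psi$ is $\ell$-small at $z_0\in\partial S\setminus\Sigma$. Then it is $\ell$-small on the closure of a small disc $\Delta$ centred at $z_0$. It is enough to show that $U(z_0)<\ell$, for this would put $z_0$ in the open set $S$.

If $f=0$, choose $\Delta$ so that $e$ has no zero on $\partial\Delta$. By (\ref{PsiPQ}), $P$ is $\ell$-small on $\partial\Delta$, hence on $S\cup\Delta$. So is $P'$, which is $O(e^{\ell'\Lambda}|\zeta|^{-2})$ near $\infty$. Now (\ref{abel2}) gives $U(z_0)<\ell$.

If $f\neq0$, choose $\Delta$ so that $f$ has no zero in $\overline\Delta\setminus\{z_0\}$. Take $z_1,z_2\in S\cap\Delta$ not collinear with $z_0$. By compactness there is $d>0$ such that, for each $z\in\partial\Delta$, one of the segments $[z_j,z]$ stays at distance at least $d$ from $z_0$. On this segment, (\ref{QPhi}) and (\ref{PsiPQ}) give $|\Phi|\le C|P|+Ce^{\ell'\Lambda}$. Apply (\ref{abel1}) to a fixed path in $S$ ending at $z_j$, followed by the segment. We obtain
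$$
|\Phi(w)|\le Ce^{\ell'\Lambda}+C\int_{[z_j,w]}|w-\zeta|^{\alpha-1}|\Phi(\zeta)|\,|d\zeta|,
\qquad w\in[z_j,z],
$$
with $C$ independent of $z$ and $k$. The weakly singular Gronwall inequality \cite[Lemma 7.1.1]{Henry} bounds any bounded solution of this inequality by $C'e^{\ell'\Lambda}$, where $C'$ depends only on $C$, $\alpha$ and the diameter of $\Delta$. So $\Phi=O(e^{\ell'\Lambda})$ on $\partial\Delta$, hence on $\Delta$, and $U(z_0)<\ell$.
\end{proof}

\begin{lemma}\label{dual}
Suppose that
\begin{align}
|\langle\mu_i,D_i\varphi\rangle|&\le e^{-\Lambda}\|\varphi\|_{C^r}
&&\text{for }\varphi\in C_c^\infty(G_i),\ i=1,2,\label{H1}\\
|\Psi_1(z)+\Psi_2(z)|&\le 2e^{(s'-1)\Lambda}/\dist(z,\Omega)
&&\text{for }z\in\C\setminus\overline\Omega.\label{H2}
\end{align}
Then $U_i\le h:=\max(\omega,s')-1$ on $\Ch\setminus I$, and $U_i<s'-1$ on $K\cup G_i$.
\end{lemma}

\begin{proof}
By (\ref{gap}), (\ref{H1}) and Lemma~\ref{interval}, we have $U_i\le-1$ on $G_i$. By (S2), also $U_1(a)\le-1$ and $U_2(b)\le-1$. Let $M$ be the least nonnegative number such that $U_1,U_2\le h+M$, and put $\ell=s'-1+M$.

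\emph{Step 1: $U_i<\ell$ on $X_i$.} Take $i=1$. The function $V=U_1-(\omega-1+M)$ is subharmonic and bounded above on the domain $H_1\setminus[a,b]$. Its upper limits are nonpositive on $\gamma\setminus\{x_c\}$ by (G1), on $(a,A')$ because $U_1\le-1$ there, and on $(A',x_c)$ because $U_1\le0$. Just to the right of $A'$ they are at most $-1$. By (S1), $V<0$ in this domain.

Near $x_*$ we have $V\le\max(s'-\omega,0)=O(|\mob|^{-2})$. Lemma~\ref{hopf}, in the coordinate $1/\mob$, gives $V(x_*)<0$. Since $\omega\le s'$ on $X_1$ and $U_1\le-1$ on $[a,A']$, Step 1 follows.

\emph{Step 2: $U_i<\ell$ on $\inte X_{3-i}$.} On this domain $U_i\le h+M=\ell$. Equality at one point would force $U_i\equiv\ell$ there, and then $U_i(x_*)\ge\ell$, contrary to Step 1.

By (G2), we now have $U_i<\ell$ on $K\cup G_i$. So Lemma~\ref{transfer} applies, and $S_i$ contains $X_i\cup\inte X_{3-i}$. It remains to prove that $M=0$. Suppose that $M>0$.

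\emph{Step 3: $U_1,U_2<\ell$ on $X$.} By (\ref{H2}) and (S2), the profile of $\Psi_1+\Psi_2$ on $X$ is at most $s'-1<\ell$. By Lemma~\ref{transfer}(a), $\Psi_2$ is $\ell$-small on $X_2$, and therefore so is $\Psi_1$. A point of $X_2\setminus S_1$ would lie in $\partial S_1\setminus\Sigma$, which Lemma~\ref{transfer}(b) excludes. Hence $X_2\subset S_1$, and likewise $X_1\subset S_2$.

\emph{Step 4.} Since $X$ is compact, $U_i\le\ell-d$ on $X$ for some $d\in(0,M)$. By (S1), applied in $\Omega\cap\C_\pm$, we get $U_i\le\omega-1+M-d$ there. On $(A',B')\setminus I$ we have $U_i\le0=h$. Thus $U_i\le h+M-d$ everywhere, contradicting the choice of $M$.
\end{proof}

\subsection{Construction of the variations}\label{construction}

For a quadruple $W=(Y_1,Z_1,Y_2,Z_2)$ of real polynomials, put
$$\mathcal DW=\big(Z_i-D_i(\chi Y_i)\big)_{i=1,2}\in C(I)^2.$$
Thus $T\tau:=(T_1\tau,T_2\tau)=\mathcal D(f_1\tau,e_1\tau,f_2\tau,e_2\tau)$. For $s'<\sigma<1$, let $\|\cdot\|_\sigma$ be the maximum modulus on $E_\sigma$ of a polynomial, or of the entries of a quadruple. Define two seminorms of $F=(F_1,F_2)\in C(I)^2$:
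\begin{align*}
|F|_\Lambda&=\sum_{i=1}^2\ \inf_{\varphi\in C_c^\infty(G_i)}
\Big(e^{-\Lambda}\|\varphi\|_{C^r}+\max_I|F_i-D_i\varphi|\Big),\\
\nu_{\sigma,\Lambda}(F)&=\inf_\tau\Big(|F+T\tau|_\Lambda+e^{(s'-1)\Lambda}\|\tau\|_\sigma\Big),
\end{align*}
where $\tau$ runs over the real polynomials.

\begin{lemma}\label{linear}
\begin{itemize}
\item[(a)] Let $s'<\sigma<1$ and $\sigma'>\sigma$. There is $\Lambda_0$ such that $\nu_{\sigma,\Lambda}(\mathcal DW)\le e^{(\sigma'-1)\Lambda}\|W\|_\sigma$ for all $W$ and all $\Lambda\ge\Lambda_0$.
\item[(b)] For each $W$ there are $c>0$ and $\Lambda_0$ such that $\nu_{\sigma,\Lambda}(\mathcal DW)\le e^{(s'-1-c)\Lambda}$ for all $\sigma\in(s',1)$ and all $\Lambda\ge\Lambda_0$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider any sequence $(\sigma_k,\Lambda_k,W_k)$ with $\Lambda_k\to\infty$. By the Hahn--Banach theorem, for each $k$ there is a linear functional that is bounded in modulus by $\nu_{\sigma_k,\Lambda_k}$ and equals it at $\mathcal DW_k$. This functional is a pair of measures $\mu_1,\mu_2$ of total variation at most $1$. They satisfy (\ref{H1}), and
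$$\Big|\sum_i\langle\mu_i,T_i\tau\rangle\Big|\le e^{(s'-1)\Lambda_k}\|\tau\|_{\sigma_k}$$
for real polynomials $\tau$. As $E_{\sigma_k}$ is symmetric, the last bound holds for complex polynomials with a factor $2$. By Runge's theorem it extends to $\tau_z$ for $z\notin E_{\sigma_k}$. Here we use that $\Sigma\subset\inte E_{\sigma_k}$, so that $T$ is continuous for $\|\cdot\|_{\sigma_k}$. This gives (\ref{H2}), so Lemma~\ref{dual} applies. Moreover, by Cauchy's formula,
\begin{equation}\label{contour}
\nu_{\sigma_k,\Lambda_k}(\mathcal DW_k)
=-\frac1{2\pi\mathrm i}\sum_i\oint\big(Z_iP_i-Y_iQ_i\big)\,dz
\end{equation}
on any contour going once around $\Sigma$.

If (a) fails, take a sequence of counterexamples with $\sigma_k=\sigma$ and $\|W_k\|_\sigma=1$. The connected set $\Ch\setminus\inte E_\sigma$ contains $\infty$, and $U_i\le h\le\sigma-1$ on it. By Lemma~\ref{transfer}(a), $P_i$ and $Q_i$ are $(\sigma'-1)$-small on $\partial E_\sigma$. Using this contour in (\ref{contour}) gives a contradiction.

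If (b) fails, take $W_k=W$ and $\nu_{\sigma_k,\Lambda_k}(\mathcal DW)>e^{(s'-1-1/k)\Lambda_k}$. Since $U_i<s'-1$ on $K\cup G_i$, the functions $P_i$ and $Q_i$ are $(s'-1)$-small on a large circle. Then (\ref{contour}) is $O(e^{\ell'\Lambda_k})$ for some $\ell'<s'-1$, again a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{variations}]
Since $qs<m$, we can choose $A',B'$ so close to $A,B$ that $qs'<m$. Assume first that neither pair $(\xi_0,\xi_i)$, $i=1,2$, vanishes identically. Let $t^{m_i}$ be the highest power of $t$ dividing both $\xi_0$ and $\xi_i$, so that $m_i\ge m$. Let $W(\theta)$ be the quadruple with entries
$$Y_i=t^{-m_i}\xi_0(x,t(1+\theta)),\qquad Z_i=t^{-m_i}\xi_i(x,t(1+\theta)).$$
Let $f_i$ and $e_i$ be $m_i$ times the coefficients of $t^{m_i}$ in $\xi_0$ and $\xi_i$, respectively. They are not both zero, and
$$W(\theta)=W_0+(f_1\theta,e_1\theta,f_2\theta,e_2\theta)+R(\theta).$$
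Here $W_0$ depends only on $x$, and the entries of $R$ are polynomials in $(x,t,\theta)$ in the ideal generated by $t$ and $\theta^2$. So, for fixed $\sigma$, for $0<t\le1$, and for polynomials $\theta,\tilde\theta$ of norm at most $\epsilon\le1$,
\begin{equation}\label{R}
\|R(\theta)\|_\sigma\le C(t+\epsilon^2),\qquad
\|R(\theta)-R(\tilde\theta)\|_\sigma\le C(t+\epsilon)\|\theta-\tilde\theta\|_\sigma.
\end{equation}

Put $\Lambda=q\log(1/t)$. Take $c$ from Lemma~\ref{linear}(b) for $W_0$. We may assume $c\le1/q$, so that $t\le e^{-c\Lambda}$. Put $\sigma'=s'+c/4$, and fix $\sigma$ with $s'<\sigma<\min(\sigma',1)$. For small $t$ there is a real polynomial $\theta^0$ with
$$|\mathcal DW_0+T\theta^0|_\Lambda+e^{(s'-1)\Lambda}\|\theta^0\|_\sigma\le2e^{(s'-1-c)\Lambda}.$$
Define recursively $R_0=R(\theta^0)$, $\theta^{j+1}=\theta^j+\tau^j$ and $R_{j+1}=R(\theta^{j+1})-R(\theta^j)$, where the superscripts are indices and Lemma~\ref{linear}(a) provides $\tau^j$ with
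$$|\mathcal DR_j+T\tau^j|_\Lambda+e^{(s'-1)\Lambda}\|\tau^j\|_\sigma\le2e^{(\sigma'-1)\Lambda}\|R_j\|_\sigma.$$
Then $\|\theta^0\|_\sigma\le2e^{-c\Lambda}$ and $\|\tau^j\|_\sigma\le2e^{c\Lambda/4}\|R_j\|_\sigma$. By (\ref{R}) and induction, for each fixed $j$,
$$\|R_j\|_\sigma=O\big(e^{-(c+jc/2)\Lambda}\big),\qquad\|\theta^j\|_\sigma=O\big(e^{-3c\Lambda/4}\big).$$

Fix an integer $j_0\ge2/c$, and put $\theta_t=\theta^{j_0}$. Then
$$
\mathcal DW(\theta_t)=(\mathcal DW_0+T\theta^0)+\sum_{j<j_0}(\mathcal DR_j+T\tau^j)+\mathcal DR_{j_0}.
$$
The last term is $O(e^{-\Lambda})$ on $I$, by Cauchy's estimates on $\Sigma$. Therefore $|\mathcal DW(\theta_t)|_\Lambda=O(e^{(s'-1)\Lambda})$. This means that there are $\varphi_i\in C_c^\infty(G_i)$ with
$$\|\varphi_i\|_{C^r}=O(t^{-qs'}),\qquad Z_i-D_i(\chi Y_i+\varphi_i)=O(t^{q-qs'})\ \text{ on }I,$$
where $Y_i,Z_i$ are evaluated at $\theta=\theta_t$. Set
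$$\eta_t=\chi\,\xi_0\big(x,t(1+\theta_t)\big)+t^{m_1}\varphi_1+t^{m_2}\varphi_2.$$
Cauchy's estimates give $\|\eta_t\|_{C^r}=O(t^{m-qs'})\to0$. Since $D_1\varphi_2=D_2\varphi_1=0$ on $I$, we have there
$$\{\eta_t\}-\xi\big(x,t(1+\theta_t)\big)=O(t^{q+m-qs'})=o(t^q).$$

Finally, if $\xi_0=\xi_i=0$ for some $i$, carry out the construction with $\xi_i$ replaced by $t^m$, and then omit $\varphi_i$ from $\eta_t$. This makes $D_i\eta_t=0$ on $I$ and leaves the other two components of $\{\eta_t\}$ unchanged on $I$.
\end{proof}

\subsection{Sufficient conditions and sharpness}

The objects of Section~\ref{geom} now refer again to $(a,A,B,b)$. Our sufficient condition rests on the following inequality.

\begin{theorem}\label{poincare}
Let $p>N$. There is a constant $C$ such that, for all $\eta\in\mathcal E$ with $\eta(a)=\eta(b)=0$,
\begin{equation}\label{ineq}
\int_A^B|\eta|^p\,dx\le C\|\eta\|_\infty^{p-2}\int_A^B\big((D_1\eta)^2+(D_2\eta)^2\big)\,dx.
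\end{equation}
\end{theorem}

\begin{proof}
Otherwise there are $\eta_k$ with $\|\eta_k\|_\infty=1$ that violate (\ref{ineq}) with $C=k$. Define $\Lambda_k\to\infty$ by $\int_I|\eta_k|^p=ke^{-2\Lambda_k}$. Then $\|D_i\eta\|_{L^2(I)}\le e^{-\Lambda}$. We reach a contradiction by showing that $\int_I|\eta|^p=O(e^{-2\Lambda})$.

\emph{Step 1: two analytic approximations of $\eta$.} For $z\notin(-\infty,A]$, let
\begin{align*}
F_1(z)&=\frac1{\Gamma(\alpha)}\int_a^A(z-x)^{\alpha-1}D_1\eta(x)\,dx\\
&=\frac{\sin\pi\alpha}\pi\,(z-A)^\alpha\int_a^A\frac{\eta(t)\,dt}{(A-t)^\alpha(z-t)}.
\end{align*}
The two expressions agree by Fubini's theorem and the beta integral
$$\int_x^A\frac{(t-x)^{\alpha-1}(A-t)^{-\alpha}}{z-t}\,dt=\frac{\pi}{\sin\pi\alpha}(z-x)^{\alpha-1}(z-A)^{-\alpha}.$$
Symmetrically, for $z\notin[B,\infty)$, let
$$F_2(z)=\frac{\sin\pi\beta}\pi\,(B-z)^\beta\int_B^b\frac{\eta(t)\,dt}{(t-B)^\beta(t-z)}.$$
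The expressions in terms of $\eta$ give $|F_i|\le1$ on $(A,B)$. On $I$, the difference $\eta-F_i$ is a fractional integral of $(D_i\eta)|_I$. Hence
\begin{equation}\label{close}
\int_I|\eta-F_i|^p\le2^{p-2}\int_I|\eta-F_i|^2=O(e^{-2\Lambda}).
\end{equation}
The modulus $|F_i|$ extends to $\Ch\setminus\overline{G_i}$, where it is locally uniformly bounded and has a subharmonic logarithm. Let $U_i$ now denote its profile. Let $U$ be the profile of $F=F_1-F_2$ on $\C_+\cup(A,B)\cup\C_-$. It is symmetric in $\R$. By (\ref{close}) and Lemma~\ref{interval}, $U\le-1$ on $(A,B)$.

Note that $ps>2$. We have $x_*=\infty$ only if $A-a=b-B$. In that case we decrease $a$ slightly in the definitions of Section~\ref{geom}, keeping $ps>2$; the properties of $F_i$ just listed are unaffected. By symmetry we may then assume $x_*\in(b,\infty)$, so that $H_2$ is the bounded disc enclosed by $\gamma$.

\emph{Step 2: recovering $F_i$ from $F$.} Let $M=\max\{0,\sup_{\C_+}(U+\omega)\}$. The restriction of $F$ to $\C_+$ continues analytically to a disc about $x_*$. Its profile $\tilde U$ there is at most $\max(U_1,U_2)$. By (G1), (S2) and (S3), we have $\sup_\gamma|F|=O(e^{(M-s+\epsilon)\Lambda})$ for every $\epsilon>0$.

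The function $F_1(z)(x_*-z)^{-\beta}$ is holomorphic in $H_2$. The function $F_2(z)(x_*-z)^{-\beta}$ extends holomorphically to $\Ch\setminus[B,x_*]$ and vanishes at $\infty$. Both have integrable singularities at $x_*$. Cauchy's formula gives
$$
\frac1{2\pi\mathrm i}\oint_\gamma\frac{F(\zeta)(x_*-\zeta)^{-\beta}}{\zeta-z}\,d\zeta=
\begin{cases}
F_1(z)(x_*-z)^{-\beta},&z\in H_2,\\
F_2(z)(x_*-z)^{-\beta},&z\in H_1.
\end{cases}
$$
Therefore
\begin{equation}\label{half}
U_1\le M-s\ \text{ on }H_2,\qquad U_2\le M-s\ \text{ on }H_1.
\end{equation}
Off the real axis we also have $U_i\le\max(U,U_{3-i})$ and $U\le M-\omega$. With (\ref{half}) this gives, first off $\gamma\cup\R\cup\{\infty\}$ and then everywhere by (S2),
\begin{equation}\label{both}
U_1,U_2\le M-\min(\omega,s)\quad\text{on }\Ch\setminus[a,b].
\end{equation}

\emph{Step 3: $M=0$.} Suppose that $M>0$. The function $V=U+\omega-M$ is subharmonic and nonpositive on $\C_+$. Its upper limits on $[a,b]\setminus\{A,B\}$ are at most $-M$, so $V<0$ on $\C_+$.

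On each domain $\inte X_j\setminus[a,b]$, the functions $U_i+\omega-M$ are nonpositive by (\ref{both}), and they are negative near $G_j$. So they are negative throughout. Since $U\le\max(U_1,U_2)$, the upper limits of $V$ on $K\setminus\{x_*\}$ are negative. Near $x_*$, (\ref{both}) and (G1) give
$$\tilde U+\omega-M\le\max(\omega-s,0)=O(|z-x_*|^2).$$
By Lemma~\ref{hopf}, the upper limit of $V$ at $x_*$ is negative too. As $K$ is compact, there is $d>0$ such that $\limsup V\le-d$ at every boundary point of $\C_+$ other than $A$ and $B$. By (S1), $V\le-d$, contradicting the definition of $M$.

\emph{Step 4.} Now (\ref{half}), together with (\ref{both}) at $x_c$, gives $U_1\le-s$ on $[x_c,B]$ and $U_2\le-s$ on $[A,x_c]$. Since $s>2/p$, we have $|F_i|^p=O(e^{-2\Lambda})$ on these respective intervals. By (\ref{close}), $\int_I|\eta|^p=O(e^{-2\Lambda})$, as required.
\end{proof}

\begin{theorem}\label{sufficient}
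Let $L$ be continuous, $y\in\mathcal E$ and $p>N$. Suppose that there are $c_0,C_0,\delta>0$ such that
$$L\big(x,\{y\}(x)+z\big)-L\big(x,\{y\}(x)\big)\ge c_0(z_1^2+z_2^2)-C_0|z_0|^p$$
for all $x\in I$ and all $z=(z_0,z_1,z_2)\in\R^3$ with $|z_0|\le\delta$. Then $y$ is a strong local minimizer of $J^*$.
\end{theorem}

\begin{proof}
Let $\eta\in\mathcal E$ vanish at $a$ and $b$, with $\|\eta\|_\infty\le\delta$. By (\ref{ineq}),
$$J^*(y+\eta)-J^*(y)\ge\big(c_0-C_0C\|\eta\|_\infty^{p-2}\big)\int_I\big((D_1\eta)^2+(D_2\eta)^2\big)\,dx.$$
Since $p>2$, this is nonnegative when $\|\eta\|_\infty$ is small.
\end{proof}

\begin{example}\label{sharp}
For an integer $n\ge3$, consider
$$J^*(y)=\int_A^B\Big(({_a^CD_x^\alpha}y)^2+({_x^CD_b^\beta}y)^2-y^n\Big)\,dx,\qquad y(a)=y(b)=0.$$
The function $y=0$ satisfies the system of Theorem~\ref{old} and both conclusions of Corollary~\ref{low}. Along $\xi=(t,0,0)$, the expansion (\ref{expansion}) holds with $\lambda=-1$.

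If $n<N$, Theorem~\ref{main} shows that $y=0$ is not a local minimizer. If $n>N$, Theorem~\ref{sufficient} shows that it is a strong local minimizer. Hence the condition of order $n$ is necessary for all $C^n$ Lagrangians when $\kappa<\sin(\pi/n)$, and fails for this Lagrangian when $\kappa>\sin(\pi/n)$. For $n=3$ and concentric intervals, the change occurs at $(B-A)/(b-a)=\sqrt3/2$.
\end{example}

\begin{remark}
Our arguments lose factors $e^{o(\Lambda)}$, and they do not decide the case $n=N$. This case arises only when $\kappa=\sin(\pi/n)$ for an integer $n\ge3$.
\end{remark}

\end{document}
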